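# A SHARP GAP CONDITION FOR CONVERGENCE OF BACKFITTING WITH ANY FINITE NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ansley and Kohn (1994) proved that backfitting with quadratic penalties converges when the sample is finite and the components are updated cyclically. We ask how irregular the order may be if the fit is to converge uniformly over sample sizes and designs, or for observations in an arbitrary Hilbert space. Let $g$ be nondecreasing. Either kind of convergence holds for every finite number of components, and every order that revisits each component within $O(g(t))$ steps of step $t$, if and only if $\liminf \log g(t)/\log\log t\le 1$. The same criterion governs strong convergence of products of finitely many orthogonal projections. The main step is to construct, for each $\beta>1$, a divergent product with gaps $O((\log t)^\beta)$. The number of projections used depends on $\beta$.

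*Mathematics subject classification*: 62G05, 47A05, 46C05, 65F10.

*Keywords and phrases*: Additive model, alternating projection, concurvity, penalized least squares, quasi-periodic order, reflection.

## 1. Introduction

In an additive model the data are written as

$$y=\gamma_1f_1+\cdots+\gamma_mf_m+\text{noise},\tag{1.1}$$

where the $f_j$ are unknown functions and each $\gamma_j$ is a known linear map, typically evaluation at the design points. Backfitting minimizes a penalized sum of squares over one $f_j$ at a time. Buja, Hastie and Tibshirani (1989) established its convergence for a class of symmetric smoothers. Ansley and Kohn (1994) covered general quadratic penalties and linear functionals by identifying each update with an orthogonal projection and applying the theorem of Halperin (1962).

Their result concerns a fixed finite sample and the cyclic order. One may, however, wish to update cheap components many times before returning to an expensive one. For a single finite dimensional problem this is harmless (Práger, 1960). This paper determines when it remains harmless uniformly in the sample size and the design.

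A *schedule* is a sequence $w_1,w_2,\dots$ in $\{1,\dots,m\}$, with $w_t$ the component updated at step $t$. It has *gaps $O(g)$* if there is a constant $C$ such that, for all large $t$, every index occurs among the $w_s$ with $t<s\le t+Cg(t)$. Given closed subspaces $M_1,\dots,M_m$ of a real Hilbert space, let $T_j$ be the projection onto $M_j$ and $P$ the projection onto their intersection. In geometric form our result is the following.

**THEOREM 1.1.** *Let $g\ge1$ be nondecreasing. The condition*

$$\liminf_{t\to\infty}\frac{\log g(t)}{\log\log t}\le 1\tag{1.2}$$

*is necessary and sufficient for $T_{w_t}\cdots T_{w_1}$ to converge strongly to $P$ for every finite $m\ge3$, every choice of $M_1,\dots,M_m$, and every schedule with gaps $O(g)$.*

Halperin's theorem treats periodic schedules. Sakai (1995) extended it to bounded gaps and asked for larger classes. Melo, da Cruz Neto and de Brito (2022) and Thimm (2023) studied quasi-normal schedules, which contain disjoint blocks of one fixed length, each using every index, at positions $r_k$ with $\sum 1/r_k=\infty$. Eskandari and Moslehian (2024) considered countably many projections.

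In the other direction, convergence is always weak (Amemiya and Ando, 1965), but it need not be strong. This was shown by Paszkiewicz (2012) with five subspaces and by Kopecká and Müller (2014) with three; see also Kopecká and Paszkiewicz (2017). We know of no published counterexample with a comparable bound on the gaps.

The hard half of Theorem 1.1 is necessity. It rests on moving a unit vector to its negative by $L$ reflections, drawn from a family of bounded size, so that the squared steps sum to $O(L^{-1+\varepsilon})$. This is easy with $L$ different mirrors. To manage with fewer, we call up each mirror by the binary digits of its label. Doing so is expensive, but when several such constructions are nested the expenses add while the gains multiply.

Section 2 proves sufficiency, with an error bound valid for every schedule. Section 3 proves necessity and states the criterion for backfitting as Theorem 3.2. The criterion is exact when all finite $m$ are allowed. We do not determine the threshold for an individual $m$.

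## 2. Convergent Case

Let $Y$ be a real Hilbert space and $y\in Y$. For $j=1,\dots,m$, let $F_j$ be a linear space with a semi-inner product, with semi-norm $\|\cdot\|_{0j}$, and let $\gamma_j:F_j\to Y$ be linear. The criterion to be minimized is

$$J(f)=\Big\|y-\sum_j\gamma_jf_j\Big\|^2+\sum_j\|f_j\|_{0j}^2 .$$

**ASSUMPTION 2.1.** Each $F_j$ is a Hilbert space under the norm given by $\|f_j\|_j^2=\|f_j\|_{0j}^2+\|\gamma_jf_j\|^2$.

Put $\|f\|_F^2=\|\sum\gamma_jf_j\|^2+\sum\|f_j\|_{0j}^2$. This may be only a semi-norm, so concurvity is allowed. Step $t$ of backfitting produces $f^{(t)}$ by minimizing $J$ over component $w_t$.

**EXAMPLE 2.1.** When $Y=\mathbb R^n$, Assumption 2.1 amounts to Assumptions 3.1 and 3.2 of Ansley and Kohn (1994), and so covers their spline and time series models. Taking instead $Y=L^2$, with $F_j$ the square integrable functions of the $j$th covariate and no penalty, gives backfitting at the population level.

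The next lemma is a version of Ansley and Kohn's reduction to projections. Throughout, $V_j=M_j^\perp$ and $Q_j=I-T_j$.

**LEMMA 2.1.** *There are closed subspaces $M_j$ of a Hilbert space $H$, and an affine map $f\mapsto x(f)\in H$, with these properties.*

(i) *Updating component $j$ replaces $x(f)$ by $T_jx(f)$.*

(ii) $J(f)-\inf J=\|x(f)-Px(f)\|^2$.

(iii) *If $\hat f$ minimizes $J$, the quantity in* (ii) *equals $\|f-\hat f\|_F^2$, and $x(f)-Px(f)=\sum v_j$ with $v_j\in V_j$ and $\|v_j\|=\|f_j-\hat f_j\|_j$.*

PROOF. Let $K_j$ be the Hilbert space obtained from $(F_j,\|\cdot\|_{0j})$ by factoring out null vectors and completing. Put $H=Y\oplus K_1\oplus\cdots\oplus K_m$. The map $\iota_jf_j=(\gamma_jf_j,0,\dots,f_j,\dots,0)$ is an isometry of $F_j$ onto a closed subspace $V_j$. Define $x(f)=(y,0)-\sum\iota_jf_j$. Then $J(f)=\|x(f)\|^2$, which gives (i). Since $V_1+\cdots+V_m$ is dense in the kernel of $P$, we obtain (ii). For (iii), use $x(\hat f)=Px(f)$. ∎

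For a given schedule, define the worst relative error after $t$ steps by

$$\varrho(t)=\sup\frac{\|f^{(t)}-\hat f\|_F^2}{\sum_j\|f_j^{(0)}-\hat f_j\|_j^2}.$$

The supremum is over all $n$, all problems with $Y=\mathbb R^n$ satisfying Assumption 2.1, all minimizers $\hat f$, and all $f^{(0)}\ne\hat f$.

Write $x_t=T_{w_t}x_{t-1}$. The *loss* over a stretch of steps is the decrease in $\|x_t\|^2$, which equals the sum of the squared steps. The Cauchy–Schwarz inequality bounds the squared displacement over $L$ steps by $L$ times the loss. Sakai (1995) replaced $L$ by a constant depending on the largest gap. We need a bound that holds in every order.

**LEMMA 2.2.** *For each $m\ge2$ there is $C_m$ such that any $L$ steps using at most $m$ indices satisfy*

$$\|x_0-x_L\|^2\le C_mL^{1-2/m}\big(\|x_0\|^2-\|x_L\|^2\big).$$

Call a block of steps *complete* if it uses every index. Cut the schedule, from the start, into shortest possible complete blocks, called *sweeps*. Let $N(t)$ be the number of sweeps finished by step $t$. It is also the largest number of disjoint complete blocks among the first $t$ steps. For $m\ge3$ put

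$$\alpha=\frac{m-2}{m-1},\qquad \Sigma(t)=\sum_{s=1}^t\frac1s\Big\{\frac{N(s)}s\Big\}^{\alpha}.$$

**THEOREM 2.1.** *For each $m\ge3$ there are $c_m,C_m>0$ such that the following hold for every schedule.*

(i) *If $x_0=\sum v_j$ with $v_j\in V_j$, then $\|x_t\|^2\le C_me^{-c_m\Sigma(t)}\sum\|v_j\|^2$. Hence $\varrho(t)\le C_me^{-c_m\Sigma(t)}$.*

(ii) *If $\Sigma(t)\to\infty$, then $T_{w_t}\cdots T_{w_1}\to P$ strongly, and $J(f^{(t)})\to\inf J$ in every problem satisfying Assumption* 2.1.

(iii) *If the gaps are $O(g)$, where $g\ge1$ is nondecreasing and satisfies* (1.2), *then $\Sigma(t)\to\infty$.*

Both results are proved in the appendix.

The cyclic schedule gives Ansley and Kohn's convergence in $\|\cdot\|_F$. For that schedule a sharper rate is known (Reich and Zalas, 2023). Part (ii) also covers quasi-normal schedules, because $\alpha<1$ and $\sum N(s)/s^2$ diverges with $\sum1/r_k$.

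When $Y=\mathbb R^n$ the separate components converge as well, for a known reason. Once every component has been updated, $x_t$ stays orthogonal to each $\iota_j(\ker\gamma_j)$, so the later steps take place in a finite dimensional space. There the steps of any product drawn from finitely many projections are absolutely summable (Güntürk and Thao, 2023).

## 3. Divergent Case

We first construct trajectories of reflections, which preserve the norm, and then show that projections follow them. The *reflection associated with* a subspace $V$ is $I-2Q$, where $Q$ projects onto $V$. Every orthogonal involution has this form.

A *mirror path* with $\nu$ colours and length $L$ consists of the following objects in a finite dimensional space:

- subspaces $V_1,\dots,V_\nu$ and a unit vector $e$;
- points $z_0=e,z_1,\dots,z_L=-e$;
- for each step $t$, a nonempty set $I_t$ of colours and vectors $d_{tc}\in V_c$ for $c\in I_t$.

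These are required to satisfy

$$z_t-z_{t-1}=\sum_{c\in I_t}d_{tc},\qquad z_t+z_{t-1}\perp V_c\quad(c\in I_t).\tag{3.1}$$

All the $z_t$ are then unit vectors. The *cost* of the path is $E=\sum_tb_t^2$, where $b_t=\sum_{c\in I_t}\|d_{tc}\|$. The path is *simple* if each $I_t$ has one element. In that case each step applies the reflection associated with one $V_c$, and $E=\sum\|z_t-z_{t-1}\|^2\ge4/L$.

**EXAMPLE 3.1.** Divide a half circle into $L$ equal arcs and give each chord its own colour, with $V_c$ the line it spans. This is a simple mirror path of cost at most $\pi^2/L$. Turning a vector through many small angles is also the starting point of the counterexamples cited in Section 1.

**LEMMA 3.1.**

(i) *If $z_t-z_{t-1}\in V_{w_t}$ and $x_t=T_{w_t}x_{t-1}$ for all $t$, then*

$$\|x_t-z_t\|^2\le\|x_0-z_0\|^2+\sum_{s\le t}\|Q_{w_s}z_s\|^2 .$$

(ii) *For a mirror path with $\nu$ colours and cost $E$, list the elements of $I_1$, then those of $I_2$, and so on. Let $W$ apply the corresponding projections $T_c$ in that order. Then $-\langle We,e\rangle\ge1-\nu E/2$ and $1-\|We\|^2\le\nu E$.*

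PROOF. Part (i) follows from the orthogonal decomposition $x_t-z_t=T_{w_t}(x_{t-1}-z_{t-1})-Q_{w_t}z_t$.

For (ii), add the vectors $d_{tc}$ one at a time. A point reached during step $t$ is within $b_t/2$ of $(z_t+z_{t-1})/2$, so its projection onto $V_c$ has norm at most $b_t/2$ for $c\in I_t$. Apply (i) with $x_0=e/2$, and put $\kappa=-\langle We,e\rangle$. This gives

$$(1-\kappa/2)^2\le\|We/2+e\|^2\le(1+\nu E)/4 .$$

Hence $\kappa\ge1-\nu E/2$. Finally, $1-\|We\|^2\le1-\kappa^2\le2(1-\kappa)$. ∎

The next lemma is the central step. It raises the cost of a path to the $k$th power and uses few colours. The price is the factor $\ell^5$, whose exponent does not grow with $k$.

**LEMMA 3.2.** *Let $\ell\ge2$ and $r\ge1$ be integers with $2^r\le2\ell$. Suppose there is a simple mirror path with at most $2^r$ colours, length at most $\ell$ and cost at most $E_0$. Then for every $k\ge1$ there is a mirror path with at most $3(r+1)^k$ colours, length at most $(r+1)^k\ell^k$, and cost at most $12k\ell^5E_0^k$.*

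The resulting path is not simple. The following lemma repairs this, so that the construction can be repeated.

**LEMMA 3.3.** *Suppose a mirror path has at most $\nu$ colours, length at most $L$ and cost at most $E$. Let $B\ge2$ and $q\ge1$ be integers with $\nu L\le B^q$. Then there is a simple mirror path with at most $\nu+2q+1$ colours, length at most $6\nu L$, and cost at most $11qB\nu E$.*

The proofs of these two lemmas are in the appendix.

**LEMMA 3.4.** *There is an absolute constant $k_0\ge18$ with the following property. For all integers $k\ge k_0$ and $L\ge1$, some simple mirror path has at most $2^{k^3}$ colours, length at most $L$, and cost at most $10L^{-1+18/k}$.*

PROOF. We use induction on $L$, for all $k\ge k_0$ simultaneously. If $L\le2^{k^3}$, use Example 3.1.

Otherwise put $\ell=\lfloor L^{1/(k+1)}\rfloor$. If $k_0$ is large enough, then

$$2^{k^2/2}\le\ell<L,\qquad \ell^{k+1}\le L\le\ell^{k+2}.$$

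The induction hypothesis for $\ell$ and $2k$ gives a simple path of length at most $\ell$ and cost at most $E_0=10\ell^{-1+9/k}$. It uses at most $2^r$ colours, where $r=\min(\lceil\log_2\ell\rceil,8k^3)$.

Put $\nu=3(r+1)^k$. The three numbers

$$6\nu^2,\qquad \nu+2k+3,\qquad 132k(k+1)10^k\nu$$

are $2^{O(k\log k)}$ uniformly in $L$. We may therefore choose $k_0$ so that each is at most $2^{k^2/2}$, and hence at most $\ell$.

Apply Lemma 3.2, and then Lemma 3.3 with $B=\ell$ and $q=k+1$. The simple path obtained has at most $\nu+2k+3\le2^{k^3}$ colours. Its length is at most $6\nu^2\ell^k\le L$. Its cost is at most

$$11(k+1)\ell\nu\cdot12k\ell^5\cdot10^k\ell^{9-k}\le\ell^{16-k}\le\ell^{-(k+2)(1-18/k)}\le L^{-1+18/k}.\qquad∎$$

**COROLLARY 3.1.** *Let $a_m$ be the infimum of the exponents that can replace $1-2/m$ in Lemma* 2.2. *For an absolute constant $C$ and all large $m$,*

$$1-C(\log m)^{-1/3}\le a_m\le1-2/m .$$

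PROOF. Take $k=\lfloor(\log_2m)^{1/3}\rfloor$ in Lemma 3.4 and apply Lemma 3.1(ii). For large $L$ we have $\|We-e\|\ge1$, while the loss is at most $10mL^{-1+18/k}$. ∎

We now follow Paszkiewicz (2012) in carrying a vector along an infinite orthonormal sequence. The additional task is to keep every index in frequent use.

**THEOREM 3.1.** *For every $\beta>1$ there are closed subspaces $M_1,\dots,M_m$ of a separable Hilbert space, a schedule with gaps $O((\log t)^\beta)$, and a vector $x_0$ such that $x_t$ does not converge in norm. One can take $m\le\exp\{C\beta^3/(\beta-1)^3\}$ with $C$ absolute.*

PROOF. Let $k=\max(k_0,\lceil36\beta/(\beta-1)\rceil)$ and $\nu=2^{k^3}$. For each $r\ge1$, Lemma 3.4 supplies a simple path of length at most $\lceil r^\beta\rceil$ and cost $E_r\le10r^{-(1+\beta)/2}$. Thus $\sum E_r<\infty$.

Place these paths in one separable space $G$, with a common initial vector $e$, and call their subspaces $U_{rc}$. If the $r$th path omits a colour $c\le\nu$, put $U_{rc}=\{0\}$ and append a null step of that colour.

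*A small rotation from three reflections.* Let $X$ have an orthonormal basis $u_r,p_r,p_r'$ $(r\ge1)$. Identify $X_r=\operatorname{span}(u_r,u_{r+1},p_r,p_r')$ with $\mathbb C^2$, so that $u_r=(1,0)$ and $u_{r+1}=(i,0)$. Put $\theta=2^{-r-1}\pi$, and define $\phi\in(0,\pi/2)$ by $\tan^2\phi=\sin\theta$. Consider the unit vectors

$$a_0=(1,0),\quad a_1=(\cos\phi,\sin\phi),\quad a_2=(e^{i\theta}\cos\phi,-i\sin\phi),\quad a_3=(e^{i\theta},0).$$

Consecutive vectors have real Hermitian products, and $\|a_l-a_{l-1}\|^2\le C2^{-r}$. Hence the reflection associated with $D_{rl}=\mathbb C(a_l-a_{l-1})$ sends $\lambda a_{l-1}$ to $\lambda a_l$ for every $\lambda\in\mathbb C$. The three reflections together turn the plane of $u_r,u_{r+1}$ through the angle $\theta$. This is the geometric phase of Pancharatnam (1956).

*The subspaces.* In $H=X\otimes G$ use the $m=9\nu$ indices $(\rho,l,c)$, where $\rho$ is a residue modulo 3, $l\le3$ and $c\le\nu$. Define

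$$V_{(\rho,l,c)}=\bigoplus_{r\equiv\rho}D_{rl}\otimes U_{rc}.$$

For $r\ge2$ the space $X_r^+=X_r+\operatorname{span}(u_{r-1},u_{r+2})$ is orthogonal to every other $X_{r'}$ with $r'\equiv r$. So on $X_r^+\otimes G$ only the $r$th summand acts.

Let $x\in X_r^+$, and let $h$ be its projection onto $D_{rl}$. Write $y_t$ for the points of the $r$th path. Apply the reflections with indices $(r\bmod3,l,c)$, taking $c$ in the order of that path. They carry $x\otimes e$ through the points $(x-h)\otimes e+h\otimes y_t$ to $(x-2h)\otimes e$. The squared steps sum to $\|h\|^2E_r$.

Let $\Gamma_r$ be the word formed by doing this for $l=1,2,3$ in turn. Suppose $x$ is a unit vector in $\operatorname{span}(u_{r-1},\dots,u_{r+2})$. Acting on $x\otimes e$, the word $\Gamma_r$ turns the $(u_r,u_{r+1})$ part of $x$ through $2^{-r-1}\pi$ and fixes the rest. Its squared steps sum to at most $C2^{-r}E_r$. The reversed word $\Gamma_r^{\rm rev}$ retraces these steps.

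*The schedule.* Fix $r_0\ge3$. For $r=r_0,r_0+1,\dots$, stage $r$ consists of $2^r$ copies of the block

$$\Gamma_r,\ \ \Gamma_{r-1},\ \Gamma_{r-1}^{\rm rev},\ \ \Gamma_{r+1},\ \Gamma_{r+1}^{\rm rev}.$$

This block is complete and has length $O(r^\beta)$. Each stage $r>r_0$ starts after at least $2^{r-1}$ steps. The gaps are therefore $O((\log t)^\beta)$.

Let $z_t$ be the trajectory of reflections starting from $z_0=u_{r_0}\otimes e$. Stage $r$ takes $u_r\otimes e$ to $u_{r+1}\otimes e$, with squared steps summing to at most $C(E_{r-1}+E_r+E_{r+1})$. Choose $r_0$ so that $\sum_t\|z_t-z_{t-1}\|^2\le1$.

For a reflection, $\|Q_{w_t}z_t\|=\|z_t-z_{t-1}\|/2$. So Lemma 3.1(i), with $x_0=z_0$, gives $\|x_t-z_t\|\le1/2$ for all $t$. The values of $x_t$ at the starts of different stages are thus at least $\sqrt2-1$ apart. ∎

**THEOREM 3.2.** *For nondecreasing $g\ge1$ the following are equivalent.*

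(i) *Condition* (1.2) *holds.*

(ii) *For every finite $m\ge3$ and every schedule with gaps $O(g)$, we have $J(f^{(t)})\to\inf J$ from every starting value in every problem satisfying Assumption* 2.1.

(iii) *For every such $m$ and schedule, $\varrho(t)\to0$.*

*The equivalence persists if $\varrho$ is defined using only problems with a unique minimizer.*

PROOF OF THEOREMS 1.1 AND 3.2. Sufficiency of (1.2) is Theorem 2.1.

If (1.2) fails, then $g(t)\ge(\log t)^\beta$ for some $\beta>1$ and all large $t$. The example in Theorem 3.1 then completes the proof of Theorem 1.1. In that example take $Y=H$, $F_j=V_j$, $\gamma_j$ the inclusion, no penalties, $y=x_0$ and $f^{(0)}=0$. Then $J(f^{(t)})-\inf J=\|x_t-Px_0\|^2$, so (ii) fails.

The nonincreasing sequence $\|x_t-Px_0\|$ stays above some $2\varepsilon>0$. Choose $x_0'=\sum v_j$, with $v_j\in V_j$, within $\varepsilon$ of $x_0-Px_0$. Its trajectory satisfies $\|x_t'\|\ge\varepsilon$ for all $t$.

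Fix $t$. Let $F_j$ be spanned by $v_j$ and the steps $x'_{s-1}-x'_s$ with $s\le t$ and $w_s=j$. Take $Y=\sum F_j$, which is finite dimensional, with $y=0$, $\hat f=0$ and $f_j^{(0)}=-v_j$. Each step lies in the relevant $F_j$ and ends orthogonal to it, so the first $t$ residuals are $x_1',\dots,x_t'$. Hence

$$\varrho(t)\ge\varepsilon^2\Big/\sum\|v_j\|^2$$

for every $t$, and (iii) fails.

Adding the penalties $\lambda\|f_j\|^2$ with $\lambda>0$ makes the minimizer $\hat f=0$ unique. The first $t$ iterates are continuous in $\lambda$, so letting $\lambda\to0$ gives the same lower bound. ∎

## Appendix: Proofs

In the first two proofs $d_s=x_{s-1}-x_s\in V_{w_s}$, and the constants $c,C$ depend only on $m$.

**PROOF OF LEMMA 2.2.** We use induction on $m$. Put $a=0$ if $m=2$, and $a=(m-3)/(m-1)$ otherwise. A stretch of at most $b$ steps with loss $\delta^2$ that omits an index has displacement at most $Cb^{a/2}\delta$. This is trivial for $m=2$, and is the induction hypothesis otherwise.

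Let $I$ be a complete block of at most $b$ steps, with loss $\delta_I^2$. Every state $x$ of $I$, including the initial one, satisfies

$$\|Q_jx\|\le Cb^{a/2}\delta_I\qquad(j=1,\dots,m).\tag{A.1}$$

Indeed, a state in $M_j$ can be reached from $x$, going backwards or forwards within $I$, by a stretch omitting $j$ and at most one further step.

Suppose $I$ runs from $u$ to $v$, and $I'$ is a complete block of at most $b$ steps running from $u'$ to $v'$. We have $\sum_{s\in I}\|d_s\|\le b^{1/2}\delta_I$. So for states $p$ of $I$ and $p'$ of $I'$, (A.1) gives

$$|\langle v-u,p-p'\rangle|\le Cb^{(1+a)/2}\delta_I(\delta_I+\delta_{I'}).\tag{A.2}$$

By passing to a shorter stretch, we may assume that $D=\|x_0-x_L\|$ is the diameter of the trajectory. Let $\delta^2$ be the total loss. Cut the steps into blocks of length $b$, the last possibly shorter, and suppose $n'$ of them are incomplete.

Move two markers from $x_0$ and $x_L$ towards each other, one block at a time, as follows.

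- A marker facing an incomplete block $I$ crosses it alone. This changes the squared distance between the markers by at most $CDb^{a/2}\delta_I$.
- Markers facing distinct complete blocks $I,I'$ cross them together. The squared distance falls by
$$\|v'-u\|^2-\|u'-v\|^2=\langle(v-u)+(v'-u'),\,(v'-u)+(u'-v)\rangle .$$
By (A.2) this is at most $Cb^{(1+a)/2}(\delta_I^2+\delta_{I'}^2)$.
- If a single complete block remains, (A.2) with $I'=I$ bounds the remaining squared distance.

Summing gives $D^2\le Cb^{(1+a)/2}\delta^2+CD(n'b^a)^{1/2}\delta$, and therefore

$$D^2\le C\{b^{(1+a)/2}+n'b^a\}\delta^2 .$$

For $m=2$, first delete immediate repetitions of an index and take $b=2$, so that $n'\le1$. For $m\ge3$, take $b=\lceil L^{(m-1)/m}\rceil$, so that $n'\le2L^{1/m}$. Both terms in braces are then $O(L^{1-2/m})$. ∎

**PROOF OF THEOREM 2.1.** We track the size of a representation of $x_t$ in $\sum V_j$, as Borodin and Kopecká (2020) do for cyclic products. Put $\Lambda_t=\sum\|v_j\|+\sum_{s\le t}\|d_s\|$. Since $x_t=\sum v_j-\sum_{s\le t}d_s$,

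$$\|x_t\|^2\le\Lambda_t\max_j\|Q_jx_t\|.\tag{A.3}$$

Consider steps $2^i+1,\dots,2^{i+1}$. Let $\delta_i^2$ be their loss and $N_i$ the number of sweeps lying wholly among them. Put $\pi_i=(N_i/2^i)^\alpha\le1$ and $u_i=2^{-i/2}\Lambda_{2^i}$.

If $N_i\ge1$, at least half of these sweeps have length at most $2^{i+1}/N_i$, and one of those has loss at most $2\delta_i^2/N_i$. Apply (A.1) and (A.3) at its end, noting that $(1+a)/2=\alpha$. We obtain

$$\pi_i\|x_{2^{i+1}}\|^2\le Cu_{i+1}\delta_i ,$$

and this also holds when $N_i=0$.

Next, $u_{i+1}\le(u_i+\delta_i)/\sqrt2$, which implies $u_i^2\ge\frac43u_{i+1}^2-2\delta_i^2$. So the numbers $\phi_i=3\|x_{2^i}\|^2+u_i^2$ satisfy

$$\phi_i-\phi_{i+1}\ge\delta_i^2+\tfrac13u_{i+1}^2\ge u_{i+1}\delta_i+\tfrac1{12}u_{i+1}^2\ge c\,\pi_i\phi_{i+1}.$$

Also $\phi_0\le7m\sum\|v_j\|^2$. For $2^k\le t<2^{k+1}$ it follows that

$$\|x_t\|^2\le C\exp\Big(-c\sum_{i<k}\pi_i\Big)\sum\|v_j\|^2 .$$

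We have $N(2^{i+1})\le\sum_{l\le i}(N_l+1)$. Subadditivity of $x\mapsto x^\alpha$ and summation of a geometric series then give

$$\Sigma(t)\le1+\sum_{i<k}\Big\{\frac{N(2^{i+1})}{2^i}\Big\}^\alpha\le C\Big(1+\sum_{l<k}\pi_l\Big).$$

With Lemma 2.1 this proves (i). Part (ii) follows because the products are contractions that fix the range of $P$, and $\sum V_j$ is dense in its kernel.

For (iii), the gap condition gives $N(s)\ge c's/g(s)-C'$, with constants depending on the schedule. Since $\sum s^{-1-\alpha}<\infty$ and $g$ is nondecreasing,

$$\Sigma(t)\ge c''g(t)^{-\alpha}\log t-C''.$$

Choose $\beta\in(1,1/\alpha)$. By (1.2), $g(t)\le(\log t)^\beta$ for infinitely many $t$, so $\Sigma$ is unbounded. ∎

**PROOF OF LEMMA 3.2.** Call the given simple path the *outer* path. Let it lie in a space $X$ and have points $x_s$ running from $u$ to $-u$. Label its subspaces $V_j$ by strings $j\in\{0,1\}^r$, with $V_j=\{0\}$ for unused labels. Let $j(s)$ be the colour of step $s$. Note that $E_0\ge4/\ell$ and $r\le\ell$.

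Let any *inner* mirror path be given in a space $G$. Denote its points by $y_0=e,\dots,y_L=-e$, its subspaces by $U_1,\dots,U_\nu$, and its other data by $I_t$, $d_{tc}$, $b_t$ and $E$. Define its *axial cost* by

$$A=\sum_ta_t^2,\qquad a_t=\sum_{c\in I_t}|\langle d_{tc},e\rangle| .$$

We shall build a new mirror path whose parameters satisfy

$$\nu'=(r+1)\nu+2r,\quad L'\le(r+1)\ell L,\quad A'\le E_0A,\quad E'\le E_0(E+2\ell^5A).\tag{A.4}$$

Start from the one step path $e,-e$, which has $\nu=L=1$ and $A=E=4$, and apply (A.4) $k$ times. Since $\nu'+2=(r+1)(\nu+2)$, the number of colours is at most $3(r+1)^k$. The cost is at most $4(1+2k\ell^5)E_0^k$. So (A.4) implies the lemma.

*Address vectors.* Put $\eta^2=1/(r\ell^2)$. Let $K$ be a Euclidean space with a basis of unit vectors $\xi_j$, $j\in\{0,1\}^r$, such that $\langle\xi_i,\xi_j\rangle=1-\eta^2$ for $i\ne j$. The Gram matrix is at least $\eta^2I$, so the dual basis $\zeta_j$ satisfies $\|\zeta_j\|\le1/\eta$.

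Expanding $\xi_j$ in the dual basis gives

$$\xi_j=\zeta_j+\sum_{p=1}^r\omega_{jp},\qquad \omega_{jp}=(1-\eta^2)\sum\zeta_i,\tag{A.5}$$

where the last sum is over the strings $i$ that first differ from $j$ at digit $p$.

Let $\epsilon_j$ be an orthonormal basis of $K$. Define linear maps $\Phi_j,\Psi_j:G\to K\otimes G$ by

$$\Phi_j(\lambda e+z)=\lambda\,\xi_j\otimes e+\epsilon_j\otimes z,\qquad \Psi_j(\lambda e+z)=\lambda\,\zeta_j\otimes e+\epsilon_j\otimes z\qquad(z\perp e).$$

Then

$$\langle\Psi_iz,\Phi_jz'\rangle=\delta_{ij}\langle z,z'\rangle\qquad(z,z'\in G).\tag{A.6}$$

*The colours.* Let $j^p$ denote $j$ with digit $p$ changed. In $X\otimes K\otimes G$ take the subspaces

$$\begin{aligned}
\mathcal W_c&=\textstyle\sum_iV_i\otimes\Psi_iU_c&&(c\le\nu),\\
\mathcal C_{pa}&=X\otimes\operatorname{span}\{\zeta_i:i_p\ne a\}\otimes e&&(p\le r,\ a=0,1),\\
\mathcal S_{pc}&=X\otimes\operatorname{span}\{\xi_i-\xi_{i^p}:i\in\{0,1\}^r\}\otimes U_c\quad&&(p\le r,\ c\le\nu).
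\end{aligned}$$

There are $\nu'$ of them. The new path starts at $e'=u\otimes\xi_{j(1)}\otimes e$. It performs the outer steps in order, and changes the address after each one.

*Performing outer step $s$.* Write $j=j(s)$, $h=(x_{s-1}-x_s)/2\in V_j$ and $\bar x=(x_{s-1}+x_s)/2\perp V_j$. The points

$$\bar x\otimes\Phi_je+h\otimes\Phi_jy_t\qquad(t=0,\dots,L)$$

lead from $x_{s-1}\otimes\xi_j\otimes e$ to $x_s\otimes\xi_j\otimes e$. By (A.5), the $t$th increment equals

$$\sum_{c\in I_t}h\otimes\Psi_jd_{tc}+\langle y_t-y_{t-1},e\rangle\sum_{p=1}^rh\otimes\omega_{jp}\otimes e.\tag{A.7}$$

The terms lie in $\mathcal W_c$ and $\mathcal C_{pj_p}$ respectively, and these are the colours of the step.

The midpoint of the step is orthogonal to $\mathcal W_c$ for $c\in I_t$. This follows from (A.6), together with $\bar x\perp V_j$ and $y_t+y_{t-1}\perp U_c$. Its component in $X\otimes K\otimes e$ belongs to $X\otimes\xi_j\otimes e$, so it is also orthogonal to each $\mathcal C_{pj_p}$. Thus (3.1) holds.

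The norms of the terms in (A.7) sum to at most $\|h\|(b_t+2^r\eta^{-1}a_t)$. Exactly one of $\zeta_j,\omega_{j1},\dots,\omega_{jr}$ has a nonzero inner product with $\xi_{j(1)}$, and that product is at most 1. Hence the absolute inner products of the terms with $e'$ sum to at most $\|h\|a_t$.

Over all outer steps, $\sum\|h\|^2\le E_0/4$. Also $4^r\eta^{-2}\le4\ell^5$. These steps therefore contribute at most $E_0A/4$ to $A'$, and at most $E_0(E/2+2\ell^5A)$ to $E'$.

*Changing the address.* After outer step $s$, change $j(s)$ to $j(s+1)$ one digit at a time. After the last outer step, change it back to $j(1)$. To change $j$ to $j^p$ at the outer point $x$, use the points

$$x\otimes\tfrac12(\xi_j+\xi_{j^p})\otimes e+x\otimes\tfrac12(\xi_j-\xi_{j^p})\otimes y_t\qquad(t=0,\dots,L).$$

The $t$th increment is the sum over $c\in I_t$ of $x\otimes\frac12(\xi_j-\xi_{j^p})\otimes d_{tc}\in\mathcal S_{pc}$. The form of the Gram matrix makes $\xi_j+\xi_{j^p}$ orthogonal to every $\xi_i-\xi_{i^p}$. Together with $y_t+y_{t-1}\perp U_c$, this gives (3.1).

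Since $\|\frac12(\xi_j-\xi_{j^p})\|^2=\eta^2/2$, one digit change contributes at most $\eta^2A/2$ to $A'$ and $\eta^2E/2$ to $E'$. There are at most $r\ell$ changes, and $r\ell\eta^2/2=1/(2\ell)\le E_0/8$.

The path ends at $-e'$ after at most $(r+1)\ell L$ steps. Adding the two kinds of contribution proves (A.4). ∎

**PROOF OF LEMMA 3.3.** Let the given path lie in $X$. By Lemma 3.1(ii) there is a projection trajectory $x_0=e,\dots,x_{L^*}$, with $L^*\le\nu L$, whose loss is at most $\nu E$ and which satisfies $-\langle x_{L^*},e\rangle\ge1-\nu E/2$. We turn it into a trajectory of reflections by storing whatever each projection discards. This is the idea of the unitary dilation of Sz.-Nagy (1953). Here the store must be arranged so that its contents seldom move.

Adjoin to $X$ one copy of $X$, called a *slot*, for each element of $\mathbb Z_B^q$. All slots are initially empty. For each original colour $c$, use the orthogonal involution that exchanges the $V_c$ components of the main copy and of slot $0$. If slot $0$ is empty, this applies $T_c$ to the main copy and deposits the discarded vector in the slot.

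Let $\Omega_i$ be the set of slots whose digits after the $i$th are zero, so that $\Omega_0=\{0\}$. For $1\le i\le q$, let $\sigma_i$ add 1 to the $i$th digit on $\Omega_i$ and fix the other slots. It is the product of the involutions $d\mapsto-d$ and $d\mapsto1-d$ of that digit on $\Omega_i$. These involutions supply $2q$ further colours.

After exchange number $t<L^*$, let $B^i$ be the largest power of $B$ dividing $t$, and apply $\sigma_1,\dots,\sigma_{i+1}$ in that order. We claim that $\Omega_i$ is then empty.

To see this, let $t_0\ge0$ be the last multiple of $B^{i+1}$ before $t$. By induction $\Omega_{i+1}$ was empty at that time. Regard it as $B$ bins, distinguished by digit $i+1$, with $\Omega_i$ as bin $0$. Since $t_0$, the shift $\sigma_{i+1}$ has been applied at most $B-1$ times, and every other operation has touched only bin $0$ among the slots. The last shift therefore brings an untouched bin into position $0$, which proves the claim.

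In particular slot $0$ is empty before every exchange, and the main copy follows $x_t$. Moreover, when $\sigma_i$ is applied after exchange $t$, the set $\Omega_i$ holds only deposits made since the last multiple of $B^i$ before $t$. So each deposit takes part in at most $B$ applications of each $\sigma_i$.

The deposits occupy distinct slots, and their squared norms sum to at most $\nu E$. The exchanges thus cost at most $2\nu E$. Each involution of $\Omega_i$ has squared step at most four times the squared norm stored there, so the shifts cost at most $8qB\nu E$.

The final state $Z$ is a unit vector with $\|Z+e\|^2=2+2\langle x_{L^*},e\rangle\le\nu E$. One last reflection, with its own colour and subspace $\mathbb R(Z+e)$, takes $Z$ to $-e$. The total cost is at most $11qB\nu E$. There are at most $2L^*$ shifts, so the length is at most $5L^*+1\le6\nu L$. ∎
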